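# The strong-negative-correlation constant is less than 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract** The rounding theorem of Bansal, Srinivasan, and Svensson (*SIAM J. Computing*, 2021) assigns jobs to machines with prescribed marginals and no positive correlation on any machine. Moreover, two jobs in a common group meet with probability at most $1-\zeta$ times the product of their marginals. Baveja, Qu, and Srinivasan (*J. Scheduling*, 2024) raised $\zeta$ from 1/108 to 1/27 and recorded Singh's question of how large it can be. We give an instance with three machines and 27 jobs on which no distribution has $\zeta>99/200$. To our knowledge this is the first bound below 1/2, which we show to be the exact value for two machines. When every job is split between at most two machines, as in our instance, we achieve $\zeta=39/80$ in polynomial time. For such instances this matches an upper bound that Harris (2026) proved under stronger pairwise requirements. We also prove that his example does not give that bound under the original requirements.

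**Keywords** Scheduling · Dependent Rounding · Negative Correlation · Impossibility Results

**Mathematics Subject Classification (2020)** 68Q87 · 68W20 · 90B35

## 1 Introduction

In scheduling on unrelated machines, a job $j$ has a weight $w_j$ and a processing time that depends on the machine running it. A basic goal is to minimize $\sum_j w_jC_j$, where $C_j$ is the time at which $j$ finishes. Rounding a relaxation independently for each job gives a 3/2-approximation (Skutella, 2001; Sethuraman and Squillante, 1999). Bansal et al. (2021) broke this barrier with a rounding scheme that makes chosen pairs of jobs avoid each other, to an extent measured by a constant $\zeta>0$. We study how far this constant can be raised.

Rounding of this kind has since produced a sequence of better ratios (Li, 2020; Im and Shadloo, 2020; Im and Li, 2023; Harris, 2025), the latest being 1.387 (Harris et al., 2026). For weights that do not depend on the machine, Li (2025) obtained $1.36+\epsilon$ by iterated rounding, and Tong and Xu (2026) obtained $1.3168+\epsilon$. Our results concern the rounding theorem itself, and they imply no hardness of approximation.

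### 1.1 Strong negative correlation and Singh's question

The input is a bipartite graph of machines and jobs, with edge values $y_e\ge0$ that sum to 1 at each job. Some edges at each machine are collected into disjoint *groups*, each of total value at most 1. We seek a random edge set $E^*$ with the following properties, which are made formal in Section 2.

**Property 1.1 [Assignment]:** Each job receives exactly one edge.

**Property 1.2 [Marginals]:** Each edge $e$ is chosen with probability $y_e$.

**Property 1.3 [Correlation]:** Two edges $e,e'$ at one machine are both chosen with probability at most $y_ey_{e'}$. If they lie in one group, the bound is $(1-\zeta)y_ey_{e'}$.

Let $\zeta^*$ be the largest constant that is possible on all inputs. Singh (2016) asked for its value, as reported by Baveja et al. (2024). The successive lower bounds are 1/108 (Bansal et al., 2021), 1/27 (Baveja et al., 2024), and $0.20249$ (Harris, 2026).

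The closest earlier impossibility result is also in Harris (2026). He treats each group as a separate vertex and forbids positive correlation between *all* edges at distance at least three in the line graph, whether or not they share a machine. Under this stronger requirement, a cycle of 15 jobs forces $\zeta\le39/80$. Algorithms for his setting satisfy Properties 1.1–1.3. His example, however, does not give $\zeta^*\le39/80$: we prove that it admits $\zeta>39/80$ however its groups are placed on machines.

**Our results.** We prove that $\zeta^*\le99/200$, with no restriction on running time. Three machines suffice, and they are necessary for any bound below 1/2.

Our example is a *two-choice* instance, meaning that each job has at most two edges of positive value. We give an algorithm with $\zeta=39/80$ for all such instances, so their optimal constant lies in $[0.4875,\,0.495]$. The algorithm also meets the stronger pairwise requirement of Harris. In that setting, therefore, 39/80 is the exact constant for two-choice instances. On long odd cycles, our upper and lower bounds on $1/2-\zeta$ agree asymptotically.

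## 2 Construction and algorithm

We begin with the formal statements. We then describe the instance and the algorithm, recording some observations about each.

An *instance* $I$ consists of a simple bipartite graph $G=(U\cup V,E)$ with machines $U$ and jobs $V$, a vector $y\in[0,1]^E$, and a family of disjoint groups. Write $\delta(v)$ for the edges at a vertex $v$, and $y(S)=\sum_{e\in S}y_e$. We require $y(\delta(v))=1$ for each $v\in V$. Each group $g$ is a subset of $\delta(u)$ for some $u\in U$ and has $y(g)\le1$. A *$\zeta$-rounding* is a random set $E^*\subseteq E$ such that:

(a) $|E^*\cap\delta(v)|=1$ always, for each $v\in V$;

(b) $\Pr[e\in E^*]=y_e$ for each $e\in E$;

(c) for each $u\in U$ and distinct $e,e'\in\delta(u)$,

$$\Pr[e,e'\in E^*]\le\begin{cases}(1-\zeta)\,y_ey_{e'}&\text{if $e,e'$ lie in one group,}\\ y_ey_{e'}&\text{otherwise.}\end{cases}$$

Let $\zeta(I)$ be the largest $\zeta\in[0,1]$ for which $I$ has a $\zeta$-rounding, so that $\zeta^*=\inf_I\zeta(I)$.

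**Notation.** Throughout, $0<q\le1/2$ and $p=1-q$. An *$(n,q)$-cycle* has jobs $1,\dots,n$ and groups $g_1,\dots,g_n$, both indexed modulo $n$. Job $i$ has a *forward* edge of value $q$ in $g_i$ and a *backward* edge of value $p$ in $g_{i-1}$. The groups may lie on any machines, except that consecutive groups lie on different machines because $G$ is simple. We put $Z_i=1$ if job $i$ takes its forward edge, and $Z_i=-1$ otherwise.

**Theorem 1** *Let $k\ge3$ be odd and let $n=3k$. There is an $(n,q)$-cycle $I(n,q)$ on three machines with*

$$\zeta(I(n,q))\le\frac12-\frac{q}{2pn}\left(1-\frac{8}{\sqrt{qn}}\right).$$

*Moreover, $\zeta(I(27,1/2))\le99/200$. In particular, $\zeta^*\le99/200$.*

**Theorem 2** *There is a randomized polynomial-time algorithm that outputs a $(39/80)$-rounding of every two-choice instance. Any two jobs without a common group are assigned independently. The output is also*

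- *a $(1/2)$-rounding if there are only two machines, and*
- *a $\left(\frac12-\frac{q}{2p(n-2)}\right)$-rounding if the instance is an $(n,q)$-cycle with $n\ge3$ odd.*

**Remark.** For fixed $q$, the two theorems give $1/2-\zeta(I(n,q))\sim q/(2pn)$ as $n\to\infty$. Theorem 1 also limits guarantees that depend on the edge values, such as that of Im and Shadloo (2020). Taking $n>64/q$ shows that there is no $q$ for which the factor $1-\zeta$ can always be made 1/2 on pairs with values $q$ and $1-q$.

The following observation, together with Theorem 2, settles the case of two machines.

**Observation 2.1.** Some instance with two machines has $\zeta(I)\le1/2$.

*Proof* Give jobs 1 and 3 the value $q$ on machine 0 and $p$ on machine 1, and give job 2 the reverse. Group jobs 1 and 2 on machine 0, and jobs 2 and 3 on machine 1. Let $R_1$ and $R_3$ be the events that jobs 1 and 3 go to machine 0, and let $R_2$ be the event that job 2 goes to machine 1. By (c), both $R_1\setminus R_2$ and $R_2\setminus R_3$ have probability at most $(1-\zeta)pq$. Hence

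$$q^2\ge\Pr[R_1\cap R_3]\ge q-2(1-\zeta)pq=q^2+(2\zeta-1)pq.\qquad\square$$

**The instance $I(n,q)$.** The machines are $0,1,2$, taken modulo 3. For an integer $a$ and $0\le t\le k$, place the group $g_{ak+t}$ on machine $a$ if $t$ is even, and on machine $a+1$ if $t$ is odd. Since $k$ is odd, the rule is consistent at multiples of $k$, and it has period $n$. For $n=27$, the machines of $g_0,\dots,g_{26}$ are

$$010101010\quad121212121\quad202020202.$$

We call the jobs $ak+1,\dots,(a+1)k$ *arc $a$*. Each of them chooses between machines $a$ and $a+1$. For every integer $i$, define $X_i=(-1)^iZ_i$. Since $n$ is odd, $X_{i+n}=-X_i$.

**Observation 2.2.** In a $\zeta$-rounding of $I(n,q)$, we have $\operatorname{Cov}(X_i,X_{i+1})\le-4\zeta pq$ for all $i$. Also, $\operatorname{Cov}(X_i,X_j)\le0$ whenever $ak<i<j\le(a+2)k$ for some integer $a$.

*Proof* The two edges of $g_i$ have indicators $(1+Z_i)/2$ and $(1-Z_{i+1})/2$. Their covariance equals $\operatorname{Cov}(X_i,X_{i+1})/4$, and it is at most $-\zeta pq$ by (b) and (c).

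For $ak\le i\le(a+2)k$, the group $g_i$ lies on machine $a+1$ exactly when $i\equiv a+1\pmod2$. Furthermore, $X_i=1$ exactly when job $i$ goes to whichever of $g_{i-1},g_i$ has even index. So a job $i$ in arc $a$ or $a+1$ goes to machine $a+1$ exactly when $X_i=(-1)^{a+1}$. Now apply (c) at that machine. □

**The algorithm.** The algorithm of Theorem 2 has three phases.

**Phase 1 (Decomposing the instance).** Delete the edges of value 0, and assign and remove each job that has an edge of value 1. Put every ungrouped edge in a group of its own. Let $H$ be the multigraph whose vertices are the groups and whose edges are the remaining jobs. It has no loops. Its components will be rounded independently.

**Observation 2.3.** Every component of $H$ is a tree or an $(n,q)$-cycle for some $n\ge2$ and $q\le1/2$.

*Proof* The $n$ jobs on a cycle of $H$ put total value $n$ into its $n$ groups. These groups are therefore full and contain no other edges, so the cycle is a whole component. The two values at each job and at each group sum to 1, so the values alternate between $q$ and $1-q$. □

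**Phase 2 (Bipartite components).** Select one side of the bipartition uniformly at random. Independently, each group on that side picks at most one of its edges, picking $e$ with probability $y_e$. Every job has exactly one edge on the selected side. It takes that edge if the edge was picked, and its other edge if not.

**Phase 3 (Odd cycles).** On a $(3,q)$-cycle, send all jobs forward with probability $q$, and all backward otherwise.

Now consider an $(n,q)$-cycle with $n=2K+1\ge5$. For $0\le\mu\le K$, let $J_\mu$ be the random variable with mean $\mu$ and values in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. Define

$$\rho(\mu)=\frac{\mathbb E[J_\mu(J_\mu-1)]}{K(K-1)},\qquad f(\mu)=2\mu-(n-2)\rho(\mu).$$

The function $\rho$ is piecewise linear, convex and nondecreasing, with $\rho(0)=0$. Let $\mu$ be the smallest nonnegative solution of

$$f(\mu)=npq,\tag{1}$$

and put $x=2\mu/n$.

1. Choose a uniformly random job, called the *single*. Split the other jobs into $K$ pairs of consecutive jobs.
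2. Draw $J_\mu$, and choose that many pairs uniformly at random. Let $F$ be the set of jobs in the chosen pairs.
3. Choose $\theta\in[0,1]$ with $\theta x+(1-\theta)(1-x)=q$. With probability $\theta$, send $F$ forward and all other jobs backward. Otherwise do the reverse.

**Observation 2.4.** Equation (1) has a solution. The smallest one satisfies $x\le q$ and $(n-2)\rho(\mu)\le nq^2$. In particular, $\theta$ exists.

*Proof* Among integer random variables of mean $\nu$, the variable $J_\nu$ has the least variance. Comparison with the binomial distribution on $K$ trials gives $\rho(\nu)\le(\nu/K)^2$. At $\nu=nq/2\le K$ we obtain

$$(n-2)\rho(\nu)\le nq^2\cdot\frac{n(n-2)}{(n-1)^2}\le nq^2.$$

Thus $f(\nu)\ge nq-nq^2=npq$. Since $f$ is continuous and $f(0)=0$, we get $\mu\le\nu$, and both bounds follow. Finally, $x\le q\le1-x$, so $\theta$ exists. □

### 2.1 Main differences from Harris (2026)

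The use of an odd cycle as an obstruction comes from Harris (2026, Section 4), who thanks Karthik Abinav for the example. He takes the $(15,1/2)$-cycle, where his hypothesis makes every two nonadjacent jobs independent. He then derives $\zeta\le39/80$ from an inequality checked on all $2^{15}$ assignments.

Condition (c) is weaker. It constrains only jobs that share a machine, and each shared machine bounds their covariance from one side only. The following proposition shows that this difference changes the answer.

**Proposition 3** *Every $(15,1/2)$-cycle $I$, on any number of machines, has $\zeta(I)>39/80$.*

Our new ingredients are the placement in three arcs, which gives constraints of the useful sign along two-thirds of the cycle at a time, and a parity argument that needs only those constraints. We also use the fact that a sum of an odd number of signs has square at least 1. This is a standard inequality for the cut polytope; see Deza and Laurent (1997).

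On the algorithmic side, a random set of groups is also selected in the algorithm of Harris (2026). Phase 2 makes this selection according to the bipartition, and Phase 3 handles the components that have no bipartition.

## 3 Analysis

### 3.1 The upper bound

Fix a $\zeta$-rounding of $I(n,q)$. Define *heights* $h_0=0$ and $h_i=X_1+\dots+X_i$ for $i\ge1$, without reducing $i$ modulo $n$. The *level* of index $i$ is $t_i=\min(h_{i-1},h_i)$.

Let $r=(k+1)/2$. For $a=0,1,2,3$, consider the $r$ indices

$$M_a=\{ak+1,\ ak+3,\ \dots,\ ak+k\}.$$

A *conflict* is a pair $(i,j)\in M_a\times M_{a+1}$, with $a\in\{0,1,2\}$, such that $|t_i-t_j|\ge2$. Let $T$ be the number of conflicts. Let $N_a$ be the number of jobs in $M_a$ that go forward, and put $b_a=\min(N_a,r-N_a)$.

The proof rests on two inequalities. The first says that conflicts are rare when $\zeta$ is near 1/2. The second says that conflicts are unavoidable unless the jobs of some $M_a$ all go the same way.

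**Inequality 1.** $\mathbb E[T]\le r^2(n-3)\,pq\,(1-2\zeta)$.

**Inequality 2.** Every assignment satisfies $T\ge\min(b_0b_1,\ b_1b_2,\ b_2b_0)$.

Both are proved in Section 4. Here we deduce Theorem 1 from them.

The indices in $M_a$ have equal parity. By Observation 2.2, distinct $i,j\in M_a$ therefore have $\operatorname{Cov}(Z_i,Z_j)=\operatorname{Cov}(X_i,X_j)\le0$. Consequently

$$\mathbb E[N_a]=rq,\qquad\operatorname{Var}(N_a)\le rpq.\tag{2}$$

**The case $n=27$, $q=1/2$.** Here $r=5$. Let $c_a=(N_a-2)(N_a-3)/2$, which equals $0,1,3$ when $b_a=2,1,0$, respectively. We claim that

$$T\ge3-(c_0+c_1+c_2).$$

This is trivial if $c_0+c_1+c_2\ge3$. If the sum is 0, 1 or 2, then up to order $(b_0,b_1,b_2)$ is $(2,2,2)$, $(1,2,2)$ or $(1,1,2)$. Inequality 2 then gives $T\ge4$, $T\ge2$ or $T\ge1$, which proves the claim.

By (2), $\mathbb E[c_a]=(\operatorname{Var}(N_a)-1/4)/2\le1/2$. Combining this with Inequality 1 gives

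$$\frac32\le\mathbb E[T]\le150\,(1-2\zeta),$$

so $\zeta\le99/200$.

**The general case.** Let $d_a=|N_a-rq|$. Since $q\le p$, we have $b_a\ge\max(rq-d_a,0)$. Hence $b_ab_{a'}\ge r^2q^2-rq(d_a+d_{a'})$, and Inequality 2 gives $T\ge r^2q^2-rq(d_0+d_1+d_2)$. By (2), $\mathbb E[d_a]\le\sqrt{rpq}$. Since $r>n/6$ and $3\sqrt6<8$,

$$\mathbb E[T]\ge r^2q^2\left(1-3\sqrt{\frac{p}{rq}}\right)\ge r^2q^2\left(1-\frac8{\sqrt{qn}}\right).$$

Inequality 1 and $T\ge0$ show that $1-2\zeta\ge0$, so $\mathbb E[T]\le r^2npq(1-2\zeta)$. Comparing the two bounds completes the proof of Theorem 1. □

### 3.2 The algorithm

The algorithm runs in polynomial time, since (1) can be solved by scanning the linear pieces of $f$. Property (a) is immediate. For each kind of component, we now check (b), the independence of two jobs without a common group, and the bound within groups.

**Bipartite components.** Condition on the selected side. Each job has the correct marginals, and two jobs without a common group are independent. These marginals do not depend on the side, so both facts hold unconditionally.

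Let $e,e'$ lie in a group $g$. If the side of $g$ is selected, they are never both chosen. Otherwise, they are both chosen with probability $y_ey_{e'}$ if the other edges of their jobs lie in different groups. If those other edges lie in one group, the probability is $y_e+y_{e'}-1\le y_ey_{e'}$. Thus $\Pr[e,e'\in E^*]\le y_ey_{e'}/2$. With two machines, $H$ is bipartite and this is the only case.

**Odd cycles.** For $n=3$, the marginals are correct, every two jobs share a group, and no group receives two jobs.

Let $n\ge5$, and write $\rho=\rho(\mu)$. Given the single, a pair is chosen with probability $\mu/K$, and two distinct pairs are both chosen with probability $\rho$. So $\Pr[i\in F]=(2K/n)(\mu/K)=x$, and Step 3 gives (b).

Nonadjacent jobs $i,j$ lie in different pairs unless one of them is the single. Hence

$$\Pr[Z_i\ne Z_j]=2x-\frac{2(n-2)\rho}{n}=\frac{2f(\mu)}n=2pq.$$

Together with (b), this says that $Z_i$ and $Z_j$ are independent.

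Jobs $i$ and $i+1$ form a pair for $K$ choices of the single, and they lie in different pairs for $K-1$ choices. Hence

$$\Pr[Z_i\ne Z_{i+1}]=2x-\frac{2\mu+2(K-1)\rho}{n}=\frac{f(\mu)+\rho}{n}=pq+\frac\rho n.$$

The two jobs have the same marginals, so the event that both go to $g_i$ has exactly half of this probability. The bound within groups therefore holds with

$$\zeta=\frac12-\ell,\qquad\text{where }\ \ell=\frac{\rho}{2npq}.$$

Observation 2.4 gives $\ell\le q/(2p(n-2))$.

We next show that $\ell\le1/80$. By (1), $\ell=\sigma/(4-2(n-2)\sigma)$, where $\sigma=\rho(\mu)/\mu$ and the denominator is positive. The smallest solution $\mu$ of (1) is nondecreasing in $q\in(0,1/2]$, and $\sigma$ is nondecreasing in $\mu$ by convexity. So it suffices to treat $q=1/2$, where (1) reads $f(\mu)=n/4$ and $\ell=2\rho/n$. For $n\le19$ the solutions are as follows.

| $n$ | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 |
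|---|---|---|---|---|---|---|---|---|
| $\mu$ | 5/8 | 7/8 | 13/10 | 37/22 | 151/76 | 159/64 | 37/13 | 23/7 |
| $\rho$ | 0 | 0 | 1/20 | 3/44 | 5/76 | 3/32 | 5/52 | 3/28 |
| $\ell$ | 0 | 0 | 1/90 | 3/242 | 5/494 | 1/80 | 5/442 | 3/266 |

For $n\ge21$, let $\nu=(n-6)/4$. Since $\operatorname{Var}(J_\nu)\le1/4$,

$$\rho(\nu)\le\frac{(\nu-1/2)^2}{K(K-1)}=\frac{(n-8)^2}{4(n-1)(n-3)}.$$

It follows that

$$f(\nu)-\frac n4\ge\frac{2n^2-45n+92}{4(n-1)(n-3)}>0.$$

Thus $\mu\le\nu$, and $\ell\le(n-8)^2/(2n(n-1)(n-3))$. This is less than 1/80 because

$$n(n-1)(n-3)-40(n-8)^2=n(n-22)^2+159n-2560>0.$$

**The weak bound in (c).** Take two edges at one machine. If their jobs have no common group, the edges are independent. Otherwise, let $e,e'$ be the edges of these jobs in a common group, and let $\bar e,\bar e'$ be their other edges. Since $G$ is simple, the two given edges are $\{e,e'\}$ or $\{\bar e,\bar e'\}$. The indicators of $\bar e,\bar e'$ are the complements of those of $e,e'$, so both pairs have the same nonpositive covariance. This proves Theorem 2. □

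**Remark.** When groups are treated as vertices, the mixed pairs $\{e,\bar e'\}$ and $\{\bar e,e'\}$ have distance two in the line graph. The last paragraph thus also shows that no two edges at distance at least three are positively correlated. This is the hypothesis under which Harris (2026, Theorem 16) proves $\zeta\le39/80$ on the $(15,1/2)$-cycle, so his bound is tight for two-choice instances. We make no claim about correlations among three or more edges.

## 4 Parity

It remains to prove the two inequalities of Section 3.1 and Proposition 3.

**Proof of Inequality 1:** Let $S$ be the sum of $m$ consecutive variables $X_i$, where $m$ is odd and the indices lie within two consecutive arcs. The means of the $X_i$ alternate in sign, so $(\mathbb E[S])^2=(p-q)^2=1-4pq$. Each $X_i$ has variance $4pq$, so Observation 2.2 gives $\operatorname{Var}(S)\le4pq\,(m-2\zeta(m-1))$. Therefore

$$\mathbb E[S^2-1]\le4pq\,(m-1)(1-2\zeta).\tag{3}$$

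Fix $(i,j)\in M_a\times M_{a+1}$, and note that $j-i$ is odd. Both $S=h_{j-1}-h_{i-1}$ and $S'=h_j-h_i$ are sums of the above kind, with $m=j-i$. They are odd integers, so $S^2+S'^2-2\ge0$.

Since $h_{i-1}+h_i=2t_i+1$, we have $S+S'=2(t_j-t_i)$. If $(i,j)$ is a conflict, then $|S+S'|\ge4$. One of $|S|,|S'|$ is then at least 3, and $S^2+S'^2-2\ge8$. By (3),

$$\Pr[(i,j)\text{ is a conflict}]\le pq\,(j-i-1)(1-2\zeta).$$

As $M_{a+1}=M_a+k$, the average of $j-i$ over the $r^2$ pairs is $k$. Summing over $a=0,1,2$ gives $\mathbb E[T]\le3r^2(k-1)pq(1-2\zeta)$, which is Inequality 1. □

**Proof of Inequality 2:** We use two facts about levels. Both depend on $h_i\equiv i\pmod2$.

- The level $t_i$ is odd exactly when $Z_i=1$. Indeed, if $X_i=1$, then $t_i\equiv i-1$ and $Z_i=(-1)^i$. If $X_i=-1$, then $t_i\equiv i$ and $Z_i=(-1)^{i+1}$.
- One turn around the cycle reflects the levels. From $X_{i+n}=-X_i$ we get $h_{i+n}=h_n-h_i$. Hence $t_{i+n}=c-t_i$, where $c=h_n-1$ is even.

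We may assume $b_0,b_1,b_2\ge1$. For $a=0,1,2$, choose $b_a$ disjoint *couples* in $M_a$, each consisting of one forward job and one backward job. The two levels of a couple have opposite parity, so they are distinct and their sum is odd.

Suppose that a couple in $M_a$ with levels $s<s'$ has no conflict with a couple in $M_{a+1}$ with levels $t<t'$. Then

$$s+1\le s'\le t+1\le t'\le s+1,$$

so the two couples have the same levels.

Now take chosen couples $P_0,P_1,P_2$, one from each of $M_0,M_1,M_2$, and let $P_3=P_0+n\subseteq M_3$. If the levels of $P_0$ sum to $\tau$, those of $P_3$ sum to $2c-\tau$. These sums differ, because $\tau$ is odd and $c$ is even. So there is a conflict between $P_a$ and $P_{a+1}$ for some $a\in\{0,1,2\}$.

There are $b_0b_1b_2$ such triples. A given conflict determines two of the three couples, so it arises in at most $\max_ab_a$ triples. Hence $T\ge b_0b_1b_2/\max_ab_a$, as required. □

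**Proof of Proposition 3:** Let $u_i$ be the machine of $g_i$. Averaging over $Z\mapsto-Z$ enforces the marginals without changing any $\mathbb E[Z_iZ_j]$. So $\zeta(I)$ is the optimum of the following linear program over distributions on $\{\pm1\}^{15}$. Maximize $\zeta$ subject to $\mathbb E[Z_iZ_{i+1}]\ge\zeta$ for all $i$ and, for nonadjacent $i,j$:

- $\mathbb E[Z_iZ_j]\le0$ if $u_i=u_j$ or $u_{i-1}=u_{j-1}$, in which case we call $i,j$ *aligned*;
- $\mathbb E[Z_iZ_j]\ge0$ if $u_i=u_{j-1}$ or $u_{i-1}=u_j$.

Suppose that $\zeta(I)\le39/80$. Then the distribution of Phase 3 is optimal. By duality and complementary slackness, there is a form $Q(Z)=\sum_{i<j}\gamma_{i,j}Z_iZ_j$ that is constant on the support of this distribution. Its coefficients, which we index symmetrically, satisfy $\sum_i\gamma_{i,i+1}=-1$. For nonadjacent $i,j$, the coefficient $\gamma_{i,j}$ is positive only if $i,j$ are aligned.

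*Step 1: the form $Q$ is determined.* Since $2<\mu<3$, the support contains the assignments given by every single and every choice of two or three pairs. Fix the single $c$ and take $Z_c=1$, as we may because $Q$ is even. Let $D_1,\dots,D_7$ be the signs of the pairs, and put $\xi_a=(1-D_a)/2$.

Consider a polynomial $\alpha+\sum_a\beta_a\xi_a+\sum_{a<a'}\beta_{aa'}\xi_a\xi_{a'}$ that vanishes whenever $\sum_a\xi_a\in\{2,3\}$. The points of weight two give $\beta_{aa'}=-\alpha-\beta_a-\beta_{a'}$. The points of weight three then show that any three of the $\beta_a$ sum to $-2\alpha$. So $\alpha$ determines the polynomial, which must be a multiple of

$$\Big(\sum_a\xi_a-2\Big)\Big(\sum_a\xi_a-3\Big)=\frac12\Big(\sum_{a<a'}D_aD_{a'}-2\sum_aD_a\Big)+\frac52.$$

Thus, for some $\lambda_c$, each $D_aD_{a'}$ has coefficient $\lambda_c$ in $Q$, and each $D_a$ has coefficient $-2\lambda_c$. The singles $c$ and $c+2$ share the pairs $\{c+3,c+4\}$ and $\{c+5,c+6\}$, so $\lambda_c=\lambda_{c+2}$. Since 15 is odd, all $\lambda_c$ have a common value $\lambda$.

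For odd $d\le13$, the singles $i$ and $i+d+1$ give

$$\gamma_{i,i+d}+\gamma_{i,i+d+1}=-2\lambda=\gamma_{i+1,i+d+1}+\gamma_{i,i+d+1}.$$

Hence $\gamma_{i,i+d}$ depends only on $d$, first for odd $d$ and then for even $d$. Call it $\gamma_d$. We have $\gamma_d+\gamma_{d+1}=-2\lambda$ for odd $d$. Two pairs at even offset $d$ give $\gamma_{d-1}+2\gamma_d+\gamma_{d+1}=\lambda$, so $\gamma_d+\gamma_{d+1}=3\lambda$ for even $d\le12$. Since $\gamma_7=\gamma_8$, we conclude that

$$(\gamma_1,\dots,\gamma_7)=\lambda\,(-16,\ 14,\ -11,\ 9,\ -6,\ 4,\ -1).$$

Up to scaling, these are the coefficients of the inequality in Harris (2026). As $\gamma_1<0$, we have $\lambda>0$. So any two jobs at distance 2, 4 or 6 are aligned.

*Step 2: no placement aligns all these jobs.* For any $i$, the four ordered pairs $(u_{j-1},u_j)$ with $j\in\{i,i+2,i+4,i+6\}$ pairwise agree in some coordinate. They must then all agree in one coordinate. Indeed, if two of them differ in the first coordinate, they agree in the second. Each other pair differs from one of these two in the first coordinate, and so shares their second.

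Call an index $s$ a *switch* if $u_s\ne u_{s+2}$. We have just shown that, for every $i$, one of the sets $\{i-1,i+1,i+3\}$ and $\{i,i+2,i+4\}$ contains no switch. So no two switches are at distance 1, 3 or 5.

There is at least one switch, since otherwise all $u_i$ would be equal. The gaps between cyclically consecutive switches sum to 15, so the number of odd gaps is odd. Each odd gap is at least 7, so there is exactly one. Let $s$ be the switch that ends it. All switches then lie in $\{s,s+2,\dots,s+8\}$, and none of $s+1,s+3,\dots,s+13$ is a switch. Hence $u_{s+1}=u_{s+3}=\dots=u_{s+15}=u_s$. This is impossible, because consecutive groups lie on different machines. □

## 5 Conclusion

The constant in the rounding theorem of Bansal et al. (2021) and Baveja et al. (2024) is exactly 1/2 for two machines, and at most 99/200 once there are three. Several questions are left open. First, we have not determined $\zeta^*$. In particular, we do not know whether jobs with three or more choices can force it below 39/80. Second, the constant for two-choice instances under condition (c) is known only to lie between 39/80 and 99/200. Finally, Phase 3 is designed for pairwise requirements. It would be useful to know how much of 39/80 can be kept if larger sets of edges at a machine must also be negatively correlated.

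## References

Nikhil Bansal, Aravind Srinivasan, and Ola Svensson. Lift-and-round to improve weighted completion time on unrelated machines. *SIAM Journal on Computing*, 50(3):STOC16-138–STOC16-159, 2021.

Alok Baveja, Xiaoran Qu, and Aravind Srinivasan. Approximating weighted completion time via stronger negative correlation. *Journal of Scheduling*, 27(4):319–328, 2024.

Michel Deza and Monique Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

David G. Harris. Dependent rounding with strong negative-correlation, and scheduling on unrelated machines to minimize completion time. *ACM Transactions on Algorithms*, 22:13:1–13:24, 2025.

David G. Harris. A note on rounding fractional matchings with constant-factor strong negative correlation. arXiv:2606.07820, version of July 27, 2026.

David G. Harris, George Z. Li, Nitya Raju, and Renata Valieva. The Dirichlet mechanism for rounding with strong negative correlation, with applications. In *ICALP*, pages 107:1–107:21, 2026.

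Sungjin Im and Shi Li. Improved approximations for unrelated machine scheduling. In *SODA*, pages 2917–2946, 2023.

Sungjin Im and Maryam Shadloo. Weighted completion time minimization for unrelated machines via iterative fair contention resolution. In *SODA*, pages 2790–2809, 2020.

Shi Li. Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations. *SIAM Journal on Computing*, 49(4), 2020.

Shi Li. Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs. In *SODA*, 2025.

Jay Sethuraman and Mark S. Squillante. Optimal scheduling of multiclass parallel machines. In *SODA*, pages 963–964, 1999.

Mohit Singh. Personal communication, 2016, as reported in Baveja et al. (2024).

Martin Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM*, 48(2):206–242, 2001.

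Weitian Tong and Yao Xu. Cross-shift analysis for unrelated-machine weighted completion time: A $(1.3168+\epsilon)$-approximation. arXiv:2608.15496, 2026.
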